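\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hh}{\mathcal H}
\newcommand{\risk}{\mathcal R}
\newcommand{\en}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Er}{\EE_{\mathrm{row}}}
\newcommand{\Ec}{\EE_{\mathrm{col}}}
\newcommand{\eps}{\varepsilon}

\title{Exact test error and double descent of linear\\ Graph Neural Networks on sparse graphs}
\author{Claude}
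\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) are often trained on graphs in which a node has a handful of neighbors, while the number of features is comparable to the number of nodes. In this high-dimensional regime, the known exact formulas for their test error on the contextual stochastic block model require the average degree to diverge. We determine the test error at constant average degree. For Gaussian mixture features, any graph sequence with a local limit, any polynomial filter in the normalized adjacency matrix and any smooth convex loss, we prove that the trained linear GNN is described by one convex program on the limit graph. For the square loss on the block model, the resulting double descent curve differs from the one predicted for large degree. At every depth, the interpolation peak occurs with strictly fewer features than labels, at an explicit position given by a matching problem. For one layer, we prove that the error is finite beyond the peak, and that it diverges a second time as the labeled fraction tends to one if and only if the average degree is at least $e$.
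\end{abstract}

\section{Introduction}

Graph neural networks are a standard tool for semi-supervised node classification \cite{KW}. They average the features of nearby nodes and fit a classifier to the labels that are known. Linear GNNs, which omit the activations, remain competitive on common benchmarks \cite{SGC} and are the natural first object for a theory. In these benchmarks the number of features is comparable to the number of nodes. Overfitting is then an effect of leading order, and the test error shows double descent as the amount of data grows \cite{Shi}.

For regression without a graph, this behavior is known exactly \cite{HMRT}. A graph filter makes the samples dependent, since neighboring nodes share their inputs. When degrees are large, the dependence is spread thinly and the graph can be modeled by a Gaussian matrix. Citation graphs, however, have only a few edges per node. The filter then has a kernel of macroscopic dimension, and its non-zero singular values can come arbitrarily close to zero. Three questions arise. What is the test error of a trained GNN when the average degree stays bounded? Where is the interpolation peak? Does the error come down again after the peak? This article answers the first two at every depth and the third for one layer.

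\paragraph{Background and related works.}
The usual data model is the contextual stochastic block model (CSBM) \cite{DSMM}, with $n$ nodes, $\alpha n$ features and $\tau n$ labels. Shi, Pan, Hu and Dokmani\'c \cite{Shi} conjecture that, for growing degree, the adjacency matrix may be replaced by a spiked Gaussian matrix. On this basis they compute the test error of a one-layer network. Without regularization, and for $\alpha<\tau$, it equals
\begin{equation}\label{eq:shi}
\frac{\tau}{\tau-\alpha}\cdot\frac{1+\alpha\mu}{1+\alpha(\lambda^2+\mu+\lambda^2\mu)},
\end{equation}
where $\lambda$ and $\mu$ are the signal strengths of the graph and of the features. The peak is at $\alpha=\tau$, as it is without a graph. Duranthon and Zdeborov\'a extend the replica computation to convex losses \cite{DZ1} and to several layers \cite{DZ2}, again for growing degree. At constant degree, Baranwal, Fountoulakis and Jagannath \cite{BFJ} identify the optimal local classifier for features of fixed dimension, and Baranwal \cite{Bar} studies the value of depth in message passing. We refer to \cite{ASG} for a survey. We know of no exact result for training on the CSBM with constant degree and proportionally many features.

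Our proofs draw on two bodies of work. The first is the convex Gaussian min-max theorem \cite{TOH}. We use it to identify empirical laws as in \cite{MM}, and we pose the limit problem in a Hilbert space as in \cite{MRSY}. Formulas for ridge regression with correlated samples, related to Corollary \ref{cor:ridge}, appear in \cite{AZP}.

The second is the spectral theory of sparse graphs near zero. Bordenave, Lelarge and Salez computed the kernel of Galton--Watson trees \cite{BLS1} and the limiting size of maximum matchings \cite{BLS2}. The degree $e$ is the threshold of Karp and Sipser \cite{KS}. Confirming a prediction of Bauer and Golinelli \cite{BG}, Coste and Salez \cite{CS} proved that extended states at zero emerge there. Our treatment of the tree recursion, including the truncated moment argument in Lemma \ref{lem:moment}, adapts theirs to a weighted matrix with deleted rows. The test error depends on the spectral measure of the \emph{label vector}, which is correlated with the graph, and this needs a further argument. For it we use a transfer operator of the kind introduced for the Anderson model on trees \cite{AAT,Kl}.

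\paragraph{Contributions.}
\begin{itemize}
\item We find the limiting law of the predictions of a trained linear GNN on any locally convergent graph sequence, for any smooth convex loss (Theorem \ref{thm:main}). For the square loss, the test error reduces to resolvents of the limit graph and one scalar equation (Corollary \ref{cor:ridge}).
\item On the CSBM with average degree $d$, we show that for every depth the interpolation peak is at
\[
\alpha=\min_{0\le t\le1}\Big\{1+\tau-\tau\exp\big(-de^{-\tau dt}\big)-(1+\tau dt)e^{-\tau dt}\Big\},
\]
which is strictly smaller than $\tau$ (Theorems \ref{thm:peak} and \ref{thm:rho}).
\item For one layer, we prove that the error is finite everywhere beyond the peak. In particular, it is finite at the pole of \eqref{eq:shi}. As $\tau\uparrow1$, it stays bounded if $d<e$ and diverges if $d\ge e$ (Theorem \ref{thm:e}).
\end{itemize}

\paragraph{Outline.}
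Section \ref{sec:prelim} introduces the model and its local limit. Section \ref{sec:exact} derives the asymptotics of regularized training. Section \ref{sec:peak} locates the peak, and Section \ref{sec:beyond} studies the error beyond it.

\section{Preliminaries and problem setup}\label{sec:prelim}

\subsection{Graphs and Graph Neural Networks}

\paragraph{Graphs and features.}
Let $G_n$ be a graph on $\{1,\dots,n\}$ with adjacency matrix $A$. Node $i$ has a class $y_i\in\{\pm1\}$ and a mark $s_i\in\{0,1\}$, which equals one if the node is labeled. Put $\Pi=\operatorname{diag}(s_i)$, $D_i=\max\{1,\deg i\}$ and $D=\operatorname{diag}(D_i)$. The shift operator is $S=D^{-1/2}AD^{-1/2}$, which is symmetric with $\|S\|\le1$. The feature matrix is
\[
X=\sqrt{\mu/n}\;yu^\top+Z\in\RR^{n\times p},
\]
where $\mu\ge0$, $u$ is a unit vector, and $Z$ has i.i.d.\ $\mathcal N(0,1/p)$ entries, independent of $(G_n,y,s)$. We let $n\to\infty$ with $p/n\to\alpha\in(0,\infty)$. For vectors of any length, $|v|$ is the Euclidean norm, $\|v\|_n=|v|/\sqrt n$ and $\ip{v}{v'}_n=v^\top v'/n$.

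\begin{defin}[Linear GNN]
Let $F=P(S)$ for a fixed real polynomial $P$. The linear GNN with weights $w\in\RR^p$ outputs $FXw$. For $r>0$, the trained weights and predictions are
\begin{equation}\label{eq:erm}
\hat w=\operatorname*{argmin}_{w}\ \sum_{i=1}^n s_i\,\ell\big(y_i(FXw)_i\big)+\frac r2|w|^2,\qquad \hat h=FX\hat w .
\end{equation}
Here $\ell:\RR\to[0,\infty)$ is convex with Lipschitz derivative. The \emph{square loss} is $\ell(t)=(1-t)^2/2$. The \emph{test error} is the mean of $(y_i-\hat h_i)^2$ over the unlabeled nodes.
\end{defin}

The network with $H$ layers corresponds to $F=S^H$. All results up to and including Theorem \ref{thm:peak} also hold, with the same proofs, for the normalization with self-loops of \cite{KW}.

\paragraph{Assumption.}
A function of a rooted marked graph is \emph{local} if it depends only on a ball of fixed radius around the root. We assume that there is a random locally finite rooted graph $(T,o)$, with marks $y$ and $s$, such that $\frac1n\sum_i\varphi(G_n,i)\to\EE\varphi(T,o)$ in probability for every bounded local $\varphi$. We also assume $\tau:=\PP(s_o=1)\in(0,1)$.

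\begin{exam}[Sparse CSBM]
Fix $d>0$ and $|\theta|<1$. Let the $y_i$ be uniform and the $s_i$ Bernoulli$(\tau)$, all independent. Join $i$ and $j$ independently with probability $d(1+\theta y_iy_j)/n$. In the notation of \eqref{eq:shi}, $\lambda=\theta\sqrt d$. The assumption holds with $T$ a Poisson$(d)$ Galton--Watson tree, in which each child has the class of its parent with probability $(1+\theta)/2$; see \cite{vdH}. Thus $\EE[y_iy_j\mid T,s]=\theta^{\operatorname{dist}(i,j)}$.
\end{exam}

\subsection{Preliminaries on local limits}

Attach i.i.d.\ standard normal marks $g_i$ to the nodes of $T$ and of $G_n$. Let $\hh$ be the real Hilbert space of square integrable functions of $(T,o,y,s,g)$. For $f\in\hh$, write $f_i$ for its value when the root is moved to $i$. The marks of the root define unit vectors $y,g\in\hh$.

As a limit of finite graphs, $T$ obeys the mass transport principle $\EE\sum_j\varphi(T,o,j)=\EE\sum_j\varphi(T,j,o)$ for $\varphi\ge0$ \cite{AL}. Together with the Cauchy--Schwarz inequality, it shows that $(Sf)_o=\sum_jS_{oj}f_j$ defines a self-adjoint contraction on $\hh$.

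Let $\mathcal A$ consist of the expressions built from $S$ and $\Pi$ by linear combinations, products and continuous functions of self-adjoint elements. Each $M\in\mathcal A$ acts on $\RR^n$, on $\hh$ and on $\ell^2(T)$, and is a norm limit of polynomials in $S$ and $\Pi$ on all these spaces at once. For operators on $\ell^2(T)$ we write $\tr M=\EE M_{oo}$. If $M\in\mathcal A$ and $f$ does not depend on $g$, then
\begin{equation}\label{eq:trace}
\ip{Mg}{f}=0,\qquad \ip{g}{Mg}=\tr M,\qquad \|Mg\|^2=\tr MM^*=\tr M^*M .
\end{equation}
For polynomials this is a direct computation, and the general case follows by approximation.

A local function $\varphi$ defines a vector $\varphi^{(n)}=(\varphi(G_n,i))_i$. For random vectors $v_n\in\RR^n$ and $f\in\hh$, we write $v_n\leadsto f$ if for every $\eps>0$ there is a bounded local $\varphi$ with $\|f-\varphi\|\le\eps$ and $\PP(\|v_n-\varphi^{(n)}\|_n\le\eps)\to1$. For instance, $y\leadsto y$ and $g\leadsto g$.

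\begin{lemma}\label{lem:local}
For every $f\in\hh$ there are vectors $v_n\leadsto f$. The relation $\leadsto$ is preserved by linear combinations, by every $M\in\mathcal A$, and by coordinatewise Lipschitz maps, which may depend on $(y_i,s_i)$. If $v_n\leadsto f$ and $v_n'\leadsto f'$, then in probability $\ip{v_n}{v'_n}_n\to\ip f{f'}$, and the empirical law of $(y_i,s_i,v_{n,i})$ converges to the law of $(y_o,s_o,f_o)$ in the Wasserstein distance $W_2$.
\end{lemma}

\begin{proof}
Averages of bounded local functions still converge after the marks $g$ are added. Indeed, their variance given the graph is at most a constant times the fraction of pairs of nodes within a fixed distance, and this fraction tends to zero. This proves the last two claims for bounded local functions, and approximation gives them in general.

For existence, take bounded local $\varphi_k\to f$ and $v_n=\varphi^{(n)}_{k(n)}$, with $k(n)\to\infty$ slowly. Among the operations, only $S$ needs an argument. Multiply $\varphi$ by the indicator that the ball of radius two has at most $k$ nodes. For large $k$ this changes $\varphi$ and $\varphi^{(n)}$ by little, and it makes $S\varphi$ bounded and local. Now use $(S\varphi)^{(n)}=S\varphi^{(n)}$ and $\|S\|\le1$.
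\end{proof}

\section{Exact asymptotics of regularized training}\label{sec:exact}

For $z\in\hh$ put $\Lambda(z)=\EE\big[s_o\,\ell(y_o(Fz)_o)\big]$. Training is described by the following convex program in $a,\sigma\in\RR$ and $v\in\hh$:
\begin{equation}\label{eq:limit}
\text{minimize}\quad \Lambda\big(\sqrt\mu\,a\,y+\sigma g+v\big)+\frac{r\alpha}2\sigma^2\qquad\text{subject to}\quad \sqrt{a^2+\|v\|^2}\le\sqrt\alpha\,\sigma .
\end{equation}
The three terms inside $\Lambda$ stand for the signal in $X\hat w$, its noise, and the part that is fitted to the training labels.

\begin{thm}\label{thm:main}
The program \eqref{eq:limit} has a unique minimizer $(a^*,\sigma^*,v^*)$. Let $z^*=\sqrt\mu\,a^*y+\sigma^*g+v^*$. Then the empirical law of $(y_i,s_i,\hat h_i)$ converges in $W_2$, in probability, to the law of $(y_o,s_o,(Fz^*)_o)$.
\end{thm}

The proof uses the following comparison theorem.

\begin{thm}[\cite{TOH,MM}]\label{thm:cgmt}
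Let $\mathcal U\subset\RR^p\times\RR^n$ and $\mathcal V\subset\RR^n$ be compact, and let $\Psi$ be continuous on $\mathcal U\times\mathcal V$. Let $W\in\RR^{n\times p}$, $g\in\RR^n$ and $g'\in\RR^p$ have i.i.d.\ standard normal entries. Put
\begin{align*}
\mathsf P&=\min_{(w,z)\in\mathcal U}\max_{q\in\mathcal V}\ q^\top Ww+\Psi(w,z,q),\\
\mathsf A&=\min_{(w,z)\in\mathcal U}\max_{q\in\mathcal V}\ |w|\,g^\top q+|q|\,g'^\top w+\Psi(w,z,q).
\end{align*}
Then $\PP(\mathsf P<t)\le2\PP(\mathsf A\le t)$ for all $t$. If both sets are convex and $\Psi$ is convex in $(w,z)$ and concave in $q$, then also $\PP(\mathsf P>t)\le2\PP(\mathsf A\ge t)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that the objective of \eqref{eq:limit} grows quadratically away from a minimizer. We then transfer this growth to the finite graph and apply Theorem \ref{thm:cgmt}.

\emph{Step 1: the limit program.} The objective is convex, continuous and coercive on a closed convex cone, so a minimizer exists. Let $J^*\le\ell(0)$ be its value. Write $x=(a,v)\in\RR\times\hh$, and put
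\[
\xi=-\nabla\Lambda(z^*),\qquad c=\big(\sqrt\mu\,\ip y\xi,\ \xi\big)\in\RR\times\hh .
\]
The minimizer remains optimal when $\Lambda$ is replaced by its tangent at $z^*$. Hence it minimizes $-\ip cx-\sigma\ip\xi g+r\alpha\sigma^2/2$ over the cone. This gives
\begin{equation}\label{eq:kkt}
\ip c{x^*}=\sqrt\alpha\,\sigma^*\|c\|,\qquad \|x^*\|=\sqrt\alpha\,\sigma^*,\qquad r\alpha\sigma^*=\sqrt\alpha\,\|c\|+\ip\xi g .
\end{equation}
To check the degenerate cases, note that $c=0$ forces $\sigma^*=0$. Conversely, if $\sigma^*=0$, then $z^*=0$ and $\ip\xi g=0$, so optimality forces $c=0$.

By convexity and \eqref{eq:kkt}, the objective at any feasible point is at least
\begin{equation}\label{eq:growth}
J^*+\frac{r\alpha}2(\sigma-\sigma^*)^2+\big(\sqrt\alpha\,\sigma\|c\|-\ip cx\big).
\end{equation}
The last term is non-negative. If $c\ne0$, expanding the square gives
\begin{equation}\label{eq:sphere}
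\Big\|x-\frac{\sqrt\alpha\,\sigma}{\|c\|}\,c\Big\|^2\le\frac{2\sqrt\alpha\,\sigma}{\|c\|}\big(\sqrt\alpha\,\sigma\|c\|-\ip cx\big).
\end{equation}
Uniqueness follows. Moreover $x^*=\kappa c$, where $\kappa=\sqrt\alpha\,\sigma^*/\|c\|$, or $\kappa=0$ if $c=0$.

\emph{Step 2: the auxiliary problem.} In the rest of the proof, statements hold with probability tending to one, and $o(1)$ terms are uniform in $(w,z)$. Let $\Lambda_n(z)=\frac1n\sum_is_i\ell(y_i(Fz)_i)$. Fix $R_0>\sqrt{2\ell(0)/r}$ and $R_1=(\sqrt\mu+2+\alpha^{-1/2})R_0$. Then $\|\hat w\|_n\le R_0$ and $\|X\|R_0\le R_1$. Choose $\beta$, independent of $n$, such that $\Lambda_n$ is $(\beta-1)$-Lipschitz on $\{\|z\|_n\le R_1\}$. For a closed set $\mathcal C\subset\RR^n$ determined by $(G_n,y,s)$, let
\[
\mathsf P(\mathcal C)=\min\Big\{\Lambda_n(z)+\frac r2\|w\|_n^2+\beta\|Xw-z\|_n:\ \|w\|_n\le R_0,\ \|z\|_n\le R_1,\ z\in\mathcal C\Big\}.
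\]
By the choice of $\beta$, the pair $(\hat w,X\hat w)$ attains $\mathsf P(\RR^n)$.

Write the last term as the maximum of $q^\top(Xw-z)$ over $|q|\le\beta/\sqrt n$, and apply Theorem \ref{thm:cgmt} to $W=\sqrt p\,Z$, conditionally on $(G_n,y,s)$. Put
\[
a=u^\top w/\sqrt n,\qquad\sigma=|w|/\sqrt p,\qquad v=z-\sqrt\mu\,ay-\sigma g .
\]
The corresponding value $\mathsf A(\mathcal C)$ is the minimum, over the same set, of
\begin{equation}\label{eq:ao}
\Lambda_n(z)+\frac r2\|w\|_n^2+\beta\Big(\|v\|_n+\frac{g'^\top w}{\sqrt{np}}\Big)_+ .
\end{equation}
Let $w_\perp$ and $g'_\perp$ be the components orthogonal to $u$. Then $g'^\top w/\sqrt{np}\ge-\|w_\perp\|_n-o(1)$, with equality up to $o(1)$ when $w_\perp$ points along $-g'_\perp$. Also $\|w\|_n^2=a^2+\|w_\perp\|_n^2=\alpha\sigma^2+o(1)$.

Take $z_n\leadsto z^*$. Evaluate \eqref{eq:ao} at $z=z_n$, with $a=a^*$ and with $w_\perp$ along $-g'_\perp$ of norm $\|w_\perp\|_n=\|v^*\|$. By \eqref{eq:kkt} and Lemma \ref{lem:local}, we have $\sigma\to\sigma^*$, the penalty vanishes in the limit, and the value tends to $J^*$. Hence $\mathsf P(\RR^n)\le J^*+o(1)$.

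\emph{Step 3: near-minimizers.} Given $(w,z)$, let $v'$ be the projection of $v$ onto the ball of radius $\|w_\perp\|_n$, and let $z'=\sqrt\mu\,ay+\sigma g+v'$. Then $\|z'\|_n\le R_1$, so \eqref{eq:ao} is at least
\[
\Lambda_n(z')+r\alpha\sigma^2/2+\|z-z'\|_n-o(1).
\]
Let $\xi_n=-\nabla\Lambda_n(z_n)$, with the gradient taken for $\ip\cdot\cdot_n$. By Lemma \ref{lem:local}, $\xi_n\leadsto\xi$. Put $c_n=(\sqrt\mu\,\ip y{\xi_n}_n,\xi_n)$ and $x=(a,v')$, so that $\|c_n\|\to\|c\|$ and $\|x\|\le\sqrt\alpha\,\sigma+o(1)$. Bounding $\Lambda_n(z')$ by the tangent at $z_n$, as in \eqref{eq:growth}, shows that \eqref{eq:ao} is at least
\[
J^*+\frac{r\alpha}2(\sigma-\sigma^*)^2+\big(\sqrt\alpha\,\sigma\|c\|-\ip{c_n}x\big)+\|z-z'\|_n-o(1).
\]
Suppose that \eqref{eq:ao} is at most $J^*+\delta$, with $\delta\le1$. Then $|\sigma-\sigma^*|$ and $\|z-z'\|_n$ are $O(\sqrt\delta)+o(1)$. So is $\|x-\kappa c_n\|$: use the computation \eqref{eq:sphere} if $c\neq0$, and $\sigma^*=0$ if $c=0$. Since $\sqrt\mu\,a^*y+\sigma^*g+\kappa\xi_n\leadsto z^*$, we obtain $\|z-z_n\|_n\le O(\sqrt\delta)+o(1)$.

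Finally, let $\mathcal C$ be the set of $z$ for which the empirical law of $(y_i,s_i,(Fz)_i)$ is at distance at least $\eps$ from the claimed limit. As $Fz_n\leadsto Fz^*$, we have shown that $\mathsf A(\mathcal C)>J^*+\delta$ for some $\delta>0$. Therefore $\mathsf P(\mathcal C)\ge J^*+\delta>\mathsf P(\RR^n)$, and $X\hat w\notin\mathcal C$.
\end{proof}

For the square loss the program can be solved. Put $B=\Pi F$, and for $\kappa>0$ and $k=1,2$ let
\[
R=(1+\kappa B^*B)^{-1},\qquad\delta_k(\kappa)=\tr(1-R)^k,\qquad z_\kappa=\kappa RB^*y .
\]

\begin{cor}\label{cor:ridge}
Consider the square loss and assume $B^*y\ne0$. Let $\kappa$ be the unique positive solution of $r\kappa+\delta_1(\kappa)/\alpha=1$, and put
\[
m=\frac{\mu\ip y{z_\kappa}}{1+\mu\ip y{(1-R)y}},\qquad \bar v=z_\kappa-m(1-R)y,\qquad \sigma^2=\frac{\mu\ip y{\bar v}^2+\|\bar v\|^2}{\alpha-\delta_2(\kappa)} .
\]
Then $z^*=\bar z+\sigma Rg$ with $\bar z=z_\kappa+mRy$. The test error converges in probability to
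\begin{equation}\label{eq:risk}
\risk(\alpha,r)=\frac{\|(1-\Pi)(y-F\bar z)\|^2+\sigma^2\tr\big((1-\Pi)FR^2F\big)}{1-\tau}.
\end{equation}
\end{cor}

\begin{proof}
Here $\xi=B^*(y-Bz^*)$. If $\sigma^*=0$, then $\xi=B^*y\ne0$, which contradicts \eqref{eq:kkt}. So $x^*=\kappa c$ for some $\kappa>0$. With $m=\sqrt\mu\,a^*$, this means $v^*=\kappa\xi$ and $m=\mu\ip y{v^*}$. Solving the first equation gives $v^*=\bar v-\sigma^*(1-R)g$. By \eqref{eq:trace}, the second becomes $m=\mu\ip y{\bar v}$, which gives the formula for $m$. The last two identities in \eqref{eq:kkt} become
\[
\alpha\sigma^{*2}=\mu\ip y{\bar v}^2+\|\bar v\|^2+\sigma^{*2}\delta_2,\qquad r\alpha\kappa=\alpha-\delta_1 .
\]
The solution $\kappa$ is unique because $\delta_1$ is increasing. Formula \eqref{eq:risk} follows from Theorem \ref{thm:main} and \eqref{eq:trace}.
\end{proof}

\begin{rem}
Given $(T,y,s)$, the limiting prediction at the root is normal, with mean $(F\bar z)_o$ and variance $\sigma^2(FR^2F)_{oo}$. The predictions within a class thus follow a Gaussian mixture indexed by the neighborhood of the node, whereas \cite{Shi} finds a single Gaussian for large degree.
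\end{rem}

\section{Location of the interpolation peak}\label{sec:peak}

From now on we use the square loss and let $r\downarrow0$ after $n\to\infty$, as in \cite{MeiM}. Let $Q$ be the projection onto the kernel of $B$ in $\ell^2(T)$. Let $\nu_y$ be the spectral measure of $BB^*$ at the vector $\Pi y\in\hh$. The limit is governed by the rank per node and by the energy needed to fit the labels,
\[
\rho=1-\tr Q,\qquad \en=\int_{(0,\infty)}\zeta^{-1}\,d\nu_y(\zeta)\in[0,\infty].
\]
Note that $\|z_\kappa\|^2=\int\kappa^2\zeta(1+\kappa\zeta)^{-2}d\nu_y$ increases to $\en$ as $\kappa\to\infty$.

\begin{thm}\label{thm:peak}
Assume $B^*y\ne0$ and $\tr(FQF)>0$. Then $\risk(\alpha)=\lim_{r\downarrow0}\risk(\alpha,r)$ exists in $[0,\infty]$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $\alpha<\rho$, $\risk(\alpha)$ is finite and is given by Corollary \ref{cor:ridge} with $r=0$. It is also the limit in probability of the test error of unregularized least squares.
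\item $\risk(\rho)=\infty$, and $\risk(\alpha)\to\infty$ as $\alpha\to\rho$.
\item For $\alpha>\rho$, $\risk(\alpha)=\infty$ if $\en=\infty$. Otherwise $\risk(\alpha)=b_1+b_2/(\alpha-\rho)$, with finite constants $b_1\ge0$ and $b_2>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $B\neq0$, we have $\delta_2<\delta_1$, and both functions increase strictly and continuously from $0$ to $\rho$. As $r\downarrow0$, the parameter $\kappa$ therefore tends to the solution $\kappa_0$ of $\delta_1(\kappa_0)=\alpha$ if $\alpha<\rho$, and to infinity otherwise. This proves the first claim of (i).

We have $|m|\le\mu\|z_\kappa\|$ and $z_\kappa=\bar v+\mu\ip y{\bar v}(1-R)y$. Hence
\begin{equation}\label{eq:sigma}
(1+\mu)^{-2}\|z_\kappa\|^2\le\sigma^2(\alpha-\delta_2)\le(1+\mu)^3\|z_\kappa\|^2 .
\end{equation}
As $R^2\succeq Q$ and $\Pi FQ=0$, formula \eqref{eq:risk} gives
\begin{equation}\label{eq:lower}
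\risk(\alpha,r)\ge\frac{\tr(FQF)}{(1-\tau)(1+\mu)^2}\cdot\frac{\|z_\kappa\|^2}{\alpha-\delta_2(\kappa)} .
\end{equation}
This proves divergence at $\alpha=\rho$, and at $\alpha>\rho$ when $\en=\infty$. It also proves divergence as $\alpha\uparrow\rho$, because then $\kappa_0\to\infty$. If $\en<\infty$, the spectral theorem shows that $z_\kappa$ and $Ry$ converge in $\hh$ as $\kappa\to\infty$, and that $R^2\to Q$ strongly on $\ell^2(T)$. Passing to the limit in \eqref{eq:risk} gives (iii) and the rest of (ii).

It remains to exchange the limits when $\alpha<\rho$. The diagonal entries of $(B^*B)^k$ are bounded local functions. So the empirical spectral law of $B^\top B$ converges weakly, in probability, to a measure that gives mass $\rho$ to $(0,\infty)$. For $\alpha<\alpha'<\rho$, there is thus a $c_0>0$ such that, with high probability, $B$ has more than $\alpha'n+1$ singular values above $c_0$. Let the columns of $V$ be an orthonormal basis of the part of their right singular space that is orthogonal to $y$. Then $|BXw|\ge c_0|V^\top Zw|$, and $V^\top Z$ is a Gaussian matrix with at least $\alpha'n$ rows and $p$ columns. Hence $\sigma_{\min}(BX)\ge c_1>0$ with high probability. The solutions of \eqref{eq:erm} at $r$ and at $0$ then differ by at most $r/c_1^3$ in the norm $\|\cdot\|_n$, which completes (i).
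\end{proof}

\begin{rem}
Let $F=S^H$, and write $w$ as a product of $H+1$ weight matrices with non-increasing hidden widths. Patel, Savostianov and Schaub \cite[Theorem 3.1]{PSS} show that gradient flow on the unregularized loss converges to a global minimum if the first matrix starts at zero and the others have full rank and are large enough. The exponential rate is proportional to the square of the smallest non-zero singular value of $BX$. For $\alpha<\rho$, we have just bounded this singular value below, and the minimizing product is unique. So $\risk(\alpha)$ is also the limiting test error when all layers are trained in this way.
\end{rem}

We now compute $\rho$ for the CSBM. Define
\[
\Gamma(t)=\exp\big(-de^{-\tau dt}\big),\qquad\Phi(t)=1+\tau-\tau\Gamma(t)-(1+\tau dt)e^{-\tau dt}.
\]

\begin{thm}\label{thm:rho}
Consider the sparse CSBM with $F=S^H$, for any $H\ge1$. The hypotheses of Theorem \ref{thm:peak} hold, and
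\[
\rho=\min_{0\le t\le1}\Phi(t)<\tau(1-e^{-d}).
\]
\end{thm}

For example, $d=2$ and $\tau=0.5$ give $\rho\approx0.42$. The proof is based on a recursion that we use again in Section \ref{sec:beyond}.

\paragraph{The tree recursion.}
Let $B=\Pi S$. Form a bipartite graph with one \emph{row} for each labeled node and one \emph{column} for each node, joining row $i$ to column $j$ when $i\sim j$. Both copies of node $i$ keep the weight $D_i$. The weighted adjacency matrix of this graph is $\mathbf B=\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$, with the unlabeled rows omitted.

For $T$, this graph is a forest. We root it at the row $o$, given $s_o=1$, or at the column $o$, and write $\Er$ and $\Ec$ for the two expectations. A row has Poisson$(d)$ children, and a column has Poisson$(\tau d)$ children.

Let $T_i$ be the subtree formed by $i$ and its descendants, and let $\nu_i$ be the spectral measure of $(\mathbf B|_{T_i})^2$ at $i$. For $\eps>0$ put
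\[
x_i(\eps)=\frac1{D_i}\int\frac{\eps}{\eps+\zeta}\,d\nu_i(\zeta),\qquad t_i(\eps)=\frac{x_i(\eps)}\eps .
\]
The Schur complement formula for $(\sqrt\eps+\sqrt{-1}\,\mathbf B)^{-1}$ gives, with sums over the children $j$ of $i$,
\begin{equation}\label{eq:rec}
x_i(\eps)=\frac1{D_i+\sum_jt_j(\eps)},\qquad t_i(\eps)=\frac1{\eps D_i+\sum_jx_j(\eps)} .
\end{equation}
As $\eps\downarrow0$, we have $x_i(\eps)\downarrow x_i\in[0,1]$ and $t_i(\eps)\uparrow t_i\in(0,\infty]$, and \eqref{eq:rec} persists at $\eps=0$. Say that $i$ has \emph{type $+$} if $x_i>0$ and \emph{type $-$} if $t_i<\infty$. The two types exclude each other. By \eqref{eq:rec}, a vertex has type $+$ exactly when all its children have type $-$. It has type $-$ exactly when some child has type $+$.

Let $a$ be the probability that a row has type $+$, and $b$ the probability that a column does not have type $-$. Let $a'$ be the probability that a row does not have type $-$, and $b'$ the probability that a column has type $+$. Then both $(a,b)$ and $(a',b')$ solve
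\begin{equation}\label{eq:fixed}
a=e^{-db},\qquad b=e^{-\tau da}.
\end{equation}

For a child $j$ of the root, let $T_{o\setminus j}$ be the tree with $T_j$ removed and all weights retained. Let $T'$ and $T''$ be independent subtrees of a non-root row and of a non-root column. We mark their root variables with one and two primes. Since offspring numbers are Poisson, every bounded $\varphi$ satisfies
\begin{equation}\label{eq:edge}
\tau\,\Er\sum_j\varphi(T_{o\setminus j},T_j)=\tau d\;\EE\varphi(T',T'')=\Ec\sum_j\varphi(T_j,T_{o\setminus j}).
\end{equation}

\begin{lemma}\label{lem:phi}
For $0<\tau<1$, the function $\Phi$ has a unique minimizer $a$ on $[0,1]$, and it is interior. With $b=e^{-\tau da}$, it satisfies \eqref{eq:fixed} and $\tau d^2ab<1$.
\end{lemma}

\begin{proof}
We have $\Phi'(t)=\tau^2d^2e^{-\tau dt}(t-\Gamma(t))$, with $\Gamma(0)>0$ and $\Gamma(1)<1$. So any minimizer $a$ is interior, with $\Gamma(a)=a$ and $\Gamma'(a)\le1$. Put $k=db$ and $l=\tau da$. Then
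\[
\Gamma'(a)=kl=\tau d^2e^{-k-l},\qquad\tau ke^{-k}=le^{-l},\qquad d\,\Phi(a)=d(1+\tau)-(k+l+kl).
\]
If $\Gamma'(a)=1$, minimality forces $\Gamma''(a)=0$, which means $k=1$. Then $l=1$ and $\tau=1$, a contradiction. Hence $kl<1$.

The function $t\mapsto t+\tau d^2e^{-t}$ is strictly increasing where $\tau d^2e^{-t}<1$. So two minimizers have the same $k+l$ and the same $kl$. If they were distinct, they would differ by exchanging $k$ and $l$. The identity $\tau ke^{-k}=le^{-l}$ would then give $\tau^2=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
With probability $de^{-2d}$, the tree is a single edge, on which $F$ is a permutation matrix with $F^2=1$. If both ends are labeled, then $(B^*y)_o\neq0$. If $o$ is unlabeled, then the $o$-th column of $F$ lies in the kernel of $B$. Thus $B^*y\ne0$ and
\begin{equation}\label{eq:FQF}
\tr(FQF)\ge(1-\tau)\,de^{-2d}.
\end{equation}

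By \eqref{eq:trace}, the mean spectral measures of $B^*B$ and $BB^*$ agree. So $1-\rho$ is also the trace of the projection onto $\ker(S^H\Pi)$. Since $S$ is self-adjoint, $\ker(S^H\Pi)=\ker(S\Pi)$. We may therefore take $H=1$, and then
\[
\rho=\tau\big(1-\Er[D_ox_o]\big)=1-\Ec[D_ox_o].
\]

Following \cite{BLS1}, apply \eqref{eq:edge} to $\varphi=x'/(x'+1/t'')$, taken to be zero when $x'=0$. At a column root, the sum over $j$ is the indicator of type $-$, which has mean $1-b$. At a row root, count the children with $t_j=\infty$; their number is Poisson$(db)$. By \eqref{eq:rec}, the sum equals $1-D_ox_o$ if there are none, $1$ if there is one, and $0$ otherwise. In the last two cases $x_o=0$. Therefore
\[
\tau\big((1+db)a-\Er[D_ox_o]\big)=1-b,
\]
which says that $\rho=1+\tau-\tau a-b-\tau dab=\Phi(a)$. Exchanging rows and columns gives $\rho=\Phi(a')$.

For the reverse inequality we use the matching theorem of \cite{BLS2}. Specialized to Poisson degrees, it states the following. If finite bipartite graphs converge locally to our two-type tree, then the size of a maximum matching, divided by the number of rows, tends to $\tau^{-1}\min\Phi$. The bipartite graph built from $G_n$ converges to this tree, and the rank of $\Pi S$ is at most its matching number. By weak convergence of the spectral law, $\rho\le\liminf\operatorname{rank}(\Pi S)/n\le\min\Phi$. Finally, $\min\Phi<\Phi(0)=\tau(1-e^{-d})$ by Lemma \ref{lem:phi}.
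\end{proof}

\begin{rem}\label{rem:types}
Both $a$ and $a'$ minimize $\Phi$, so Lemma \ref{lem:phi} gives $(a,b)=(a',b')$. Thus, for $\tau<1$, almost surely every vertex has type $+$ or $-$, and $\eta:=\tau d^2ab<1$.
\end{rem}

\section{Test error beyond the peak}\label{sec:beyond}

By Theorem \ref{thm:peak}, a second descent takes place exactly when $\en<\infty$. This is not automatic, since long paths in $T$ give $B$ arbitrarily small non-zero singular values. Let $\rho_1<1$ denote the value of $\min\Phi$ at $\tau=1$.

\begin{thm}\label{thm:e}
Consider the sparse CSBM with $F=S$, for any $d>0$, $|\theta|<1$ and $\mu\ge0$.
\begin{enumerate}[label=(\roman*)]
\item For every $\tau\in(0,1)$ we have $\en<\infty$. Hence $\risk(\alpha)$ is finite if and only if $\alpha\ne\rho$.
\item Fix $\alpha>\rho_1$ and let $\tau\uparrow1$. Then $\risk(\alpha)$ stays bounded if $d<e$, and tends to infinity if $d\ge e$.
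\end{enumerate}
\end{thm}

We need four lemmas. The first bounds the mean spectral measure near zero, and the second passes from it to the measure $\nu_y$ of the labels. The third gives the lower bound for $d\geq e$. The fourth controls the predictions on a small test set.

In this section, $C$ denotes finite constants that depend only on $d$, $\theta$ and $\tau$. We call them \emph{uniform} if, when $d<e$, they can be chosen independently of $\tau\in[\frac12,1)$.

\begin{lemma}\label{lem:moment}
Let $\tau<1$. There is a uniform $C$ such that $\EE[1/x_i;\,x_i>0]\le C$ for non-root rows and columns $i$, and $\Er\big[D_o(x_o(\eps)-x_o)\big]\le C\eps$ for all $\eps>0$.
\end{lemma}

\begin{proof}
For a non-root row let $q(h)=\PP(h<1/x_i<\infty)$. The children of type $+$ of a column form a Poisson process, and $t''$ is at most the smallest of their values $1/x_j$. Hence
\[
\PP(h<t''<\infty)\le e^{-\tau da}\big(e^{\tau dq(h)}-1\big)\le\tau db\,q(h)e^{dq(h)} .
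\]
By \eqref{eq:rec}, $\min\{1/x_i,M\}\le D_i+\sum_j\min\{t_j,M\}$. Taking expectations on the event that all children have type $-$, we get
\[
\int_0^Mq\le d+1+da\int_0^M\PP(h<t''<\infty)\,dh\le d+1+\eta\int_0^Mq\,e^{dq}.
\]
As $\eta<1$ and $q(h)\to0$, there is an $h_0$ with $\eta e^{dq(h_0)}\le(1+\eta)/2$. It follows that $\int_0^\infty q\le2(d+1+h_0e^d)/(1-\eta)$. The same argument applies to columns.

For uniformity let $d<e$. Then $0\le\Gamma'\le d/e$, and in particular $\eta\le d/e$. Say that no vertex has level $0$, and that a vertex has level $k+1$ if each of its children has a child of level $k$. By \eqref{eq:rec}, a vertex of level $k$ has type $+$, and $1/x_i$ is at most the sum of the weights in its first $2k$ generations. A row has level $k$ with probability $\Gamma^{\circ k}(0)\ge a-(d/e)^k$. Hence $q(h)\to0$ uniformly in $\tau$, and $h_0$ is uniform. For columns, use $t\mapsto\exp(-\tau de^{-dt})$ in place of $\Gamma$; its derivative is also at most $d/e$.

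For a vertex of type $-$, the value $t_i$ is at most the sum of $1/x_j$ over its children of type $+$. So $\EE[D_it_i;\,t_i<\infty]\le C$, for roots and non-roots alike.

For the second claim, let $\EE^*=\tau\Er+\Ec$, and let $\omega_o=\pm1$ be the type of the root. Give an edge with sides $(T',T'')$ the weight
\[
\pi(\eps)=\frac{x'(\eps)x''(\eps)}{\eps+x'(\eps)x''(\eps)} .
\]
By \eqref{eq:rec}, the weights of the edges at the root sum to $1-D_ox_o(\eps)$. An endpoint of an edge, regarded as the root of the whole tree, has type $+$ exactly when its own side has type $+$ and the other side has type $-$. By Remark \ref{rem:types}, the types of the two endpoints therefore sum to $-2$ if the sides have equal types, and to $0$ otherwise. Now \eqref{eq:edge} gives
\[
\EE^*\big[\omega_o(1-D_ox_o(\eps))\big]=-2\tau d\;\EE[\pi(\eps);\text{ equal types}].
\]
If both sides have type $+$, then $\pi(\eps)\le1=\pi(0+)$. If both have type $-$, then $\pi(\eps)\le\eps t't''$. Subtracting the identity from its limit as $\eps\downarrow0$, and using the independence of $T'$ and $T''$, we obtain
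\[
\EE^*\big[\omega_oD_o(x_o(\eps)-x_o)\big]\le2\tau d\,\eps\;\EE[t';t'<\infty]\;\EE[t'';t''<\infty]\le C\eps .
\]
Roots of type $-$ satisfy $x_o(\eps)-x_o\le\eps t_o$. So removing the sign $\omega_o$ adds at most $2\eps\,\EE^*[D_ot_o;t_o<\infty]\le C\eps$.
\end{proof}

If $\theta=0$, then $\nu_y$ is a mean spectral measure, and Lemma \ref{lem:moment} already bounds $\en$. In general there are cross terms between distant labels, and their series need not converge. We sum it by analytic continuation.

\begin{lemma}\label{lem:energy}
Let $\tau<1$. Then $\en\le C$ for a uniform $C$.
\end{lemma}

\begin{proof}
Let $G=\eps(\eps+BB^*)^{-1}$ and $f(\eps)=\ip{\Pi y}{G\Pi y}$. By monotone convergence, it suffices to show that $f(\eps)-f(0+)\le C\eps$.

\emph{Step 1: a formula for $f$.} Let $N$ be Poisson$(d)$, and define two random variables by
\[
\Omega_\eps=N+\sum_{j\le N}t_j(\eps),\qquad\Omega'_\eps=\eps(N+2)+\sum_{j\le N}s_jx_j(\eps).
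\]
Here the $t_j$ belong to independent non-root columns, the $x_j$ belong to independent non-root rows, and the $s_j$ are Bernoulli$(\tau)$. On $L^2(\RR^2,d\phi/\pi)$, with inner product $(\cdot,\cdot)$, define
\begin{gather*}
\psi_\eps(\phi)=\EE\sqrt{N+1}\,e^{-(1+\Omega_\eps)|\phi|^2},\qquad L_\eps(\phi)=\EE e^{-(2+\Omega_\eps)|\phi|^2},\\
(K_\eps\chi)(\phi)=\EE\,\chi\big(\phi+\sqrt{\Omega'_\eps/2}\;\mathbf g\big),
\end{gather*}
where $\mathbf g$ is standard normal in $\RR^2$. The function $L_\eps$ acts by multiplication. The operator $K_\eps$ is the Fourier multiplier with symbol $\EE e^{-\Omega'_\eps|k|^2/4}$. Both are positive semidefinite contractions, and $K_\eps$ also contracts $L^\infty$. These definitions make sense at $\eps=0$, with $e^{-\infty}=0$.

Put $\gamma=\tau d^2\theta^2$ and drop the index $\eps$. The operator $1+\gamma LK$ has the inverse
\[
1-\gamma L^{1/2}(1+\gamma L^{1/2}KL^{1/2})^{-1}L^{1/2}K,
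\]
of norm at most $1+\gamma$. We claim that
\begin{equation}\label{eq:transfer}
f(\eps)=\tau\,\Er[D_ox_o(\eps)]-\tau\gamma\,\Theta(\eps),\qquad\Theta(\eps):=\big(\psi,K(1+\gamma LK)^{-1}\psi\big).
\end{equation}

The entries of $BB^*$ are non-negative, and $\EE\sum_j((BB^*)^k)_{oj}=\ip1{(BB^*)^k1}\le1$. For $\eps>1$, the Neumann series therefore gives the absolutely convergent expression
\[
f(\eps)=\EE\sum_js_os_jG_{oj}\,\theta^{\operatorname{dist}(o,j)}.
\]
We have $G_{oo}=D_ox_o(\eps)$ at a row root. Along a path $o=i_0,\dots,i_{2k}$ of the two-type tree, the Schur complement formula gives
\[
G_{o\,i_{2k}}=(-1)^k\sqrt{D_oD_{i_{2k}}}\;x_{i_0}(\eps)\,t_{i_1}(\eps)\,x_{i_2}(\eps)\cdots t_{i_{2k-1}}(\eps)\,x_{i_{2k}}(\eps).
\]
There are $(\tau d^2)^k$ such paths on average, and the side branches of a path form independent Poisson families. Let $k\ge1$. By \eqref{eq:rec}, with independent copies of $\Omega$ and $\Omega'$ along the path,
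\[
\frac1{x_{i_{2k}}}=1+\Omega,\quad\frac1{t_{i_{2l-1}}}=\Omega'+x_{i_{2l}},\quad\frac1{x_{i_{2l}}}=2+\Omega+t_{i_{2l+1}}\ \ (0<l<k),\quad\frac1{x_o}=1+\Omega+t_{i_1},
\]
where all variables are taken at $\eps$. For a fixed value of $\Omega'$, the Gaussian convolution maps $e^{-|\phi|^2/x}$ to $xt\,e^{-t|\phi|^2}$, with $1/t=\Omega'+x$. Moreover $\int e^{-|\phi|^2/x}d\phi/\pi=x$. Working from the end of the path to the root, we find that the mean of $|G_{o\,i_{2k}}|$ is $(\psi,K(LK)^{k-1}\psi)$.

Since $L\le e^{-2|\phi|^2}$ and the symbol of $K$ is at most $e^{-\eps|k|^2/2}$, the Hilbert--Schmidt norm of $LK$ is $O(\eps^{-1/2})$. Summing the geometric series proves \eqref{eq:transfer} for large $\eps$.

For $\operatorname{Re}\eps>0$, the variables $x_j(\eps)$ and $t_j(\eps)$ are analytic with positive real part. So $\psi_\eps$, $L_\eps$ and $K_\eps$ are bounded analytic families. As $1+\gamma LK$ is invertible at every real $\eps>0$, both sides of \eqref{eq:transfer} are real analytic on $(0,\infty)$. Hence they agree there.

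\emph{Step 2: regularity at $\eps=0$.} The variable $1+\Omega_0\ge N+1$ has the law of $1/x_i$ for a non-root row. For $h\geq1$, the function $e^{-h|\phi|^2}$ has norm $O(\sqrt h)$ in the Sobolev space $W^{2,2}$, and norm $O(h)$ in $W^{2,\infty}$. Lemma \ref{lem:moment} thus gives $\|\psi_0\|_{W^{2,2}}+\|L_0\|_{W^{2,\infty}}\le C$.

Let $\chi=(1+\gamma L_0K_0)^{-1}\psi_0$. As $K_0$ commutes with translations, difference quotients show that $\chi\in W^{1,2}$ and
\[
(1+\gamma L_0K_0)\,\partial\chi=\partial\psi_0-\gamma(\partial L_0)K_0\chi .
\]
The right side lies in $W^{1,2}$, so the argument can be repeated once. It gives $\|\chi\|_{W^{2,2}}\le C$. By Sobolev embedding in the plane, $\|\chi\|_\infty\le C$.

\emph{Step 3: perturbation.} When $N\ge1$, a row root has $D_ox_o(\eps)=N/\Omega_\eps$, and $\Omega_\eps\le\Omega_0$. When $N=0$, the variable $\Omega_\eps$ is zero for all $\eps$. So for $l=1,2$, Lemma \ref{lem:moment} gives
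\[
\EE\Big[\sqrt{N+1}\Big(\frac1{l+\Omega_\eps}-\frac1{l+\Omega_0}\Big)\Big]\le2\,\Er\big[D_o(x_o(\eps)-x_o)\big]\le C\eps .
\]
Consequently $\|\psi_\eps-\psi_0\|_1$, $\|L_\eps-L_0\|_1$ and $\EE(\Omega'_\eps-\Omega'_0)$ are all at most $C\eps$. Since $\Omega_\eps'\ge\Omega_0'$, the symbol of $\Delta=K_0-K_\eps$ lies between $0$ and $\min\{1,C\eps|k|^2\}$. Hence $\|\Delta\chi\|_2^2\le(\chi,\Delta\chi)\le C\eps$.

From the identity $K(1+\gamma LK)^{-1}=K^{1/2}(1+\gamma K^{1/2}LK^{1/2})^{-1}K^{1/2}$, completing the square gives
\[
\Theta(\eps)\ge2(\psi_\eps,K_\eps\chi)-(\chi,K_\eps\chi)-\gamma(K_\eps\chi,L_\eps K_\eps\chi),
\]
with equality at $\eps=0$. As $\|K_\eps\chi\|_\infty\le C$, replacing $\psi_\eps$ and $L_\eps$ by $\psi_0$ and $L_0$ changes the right side by at most $C\eps$. Now substitute $K_\eps=K_0-\Delta$ and use $\psi_0-\gamma L_0K_0\chi=\chi$. This yields
\[
\Theta(\eps)\ge\Theta(0)-(\chi,\Delta\chi)-\gamma(\Delta\chi,L_0\Delta\chi)-C\eps\ge\Theta(0)-C\eps .
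\]
Finally, $\Theta(\eps)\to\Theta(0)$ as $\eps\downarrow0$. Indeed, $\psi_\eps\to\psi_0$ in $L^2$, the operators $L_\eps$ and $K_\eps$ converge strongly, and the inverses are uniformly bounded. By \eqref{eq:transfer} and Lemma \ref{lem:moment}, $f(\eps)-f(0+)\le C\eps$.
\end{proof}

\begin{lemma}\label{lem:diverge}
If $d\ge e$, then $\en\to\infty$ as $\tau\uparrow1$.
\end{lemma}

\begin{proof}
Couple the marks $s$ for all $\tau$ through uniform variables. Then $\Pi\to1$ strongly as $\tau\uparrow1$, so $\|z_\kappa\|^2$ is continuous at $\tau=1$ for each $\kappa$. Since $\en=\sup_\kappa\|z_\kappa\|^2$, it suffices to prove that $\en=\infty$ at $\tau=1$. In this case rows and columns have the same law.

Let $M$ be a real polynomial in $BB^*=S^2$. Condition on $T$ and on all classes except those of the nodes of degree one at even distance from $o$. The remaining classes are independent, with variance $1-\theta^2$. With mass transport, this gives
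\[
\|My\|^2\ge(1-\theta^2)\,\EE\sum_{j:\,\deg j=1}M_{oj}^2=(1-\theta^2)\,\EE\big[(M^2)_{oo};\deg o=1\big].
\]
Squares of polynomials approximate all non-negative continuous functions on $[0,1]$. So $\nu_y\ge(1-\theta^2)\,\EE[\nu_o;\deg o=1]$ as measures. Suppose the only child $j$ of $o$ does not have type $-$. Then $\nu_o$ has no atom at zero, and $\int\zeta^{-1}d\nu_o=t_o=1/x_j$. Thus
\[
\en\ge(1-\theta^2)\,de^{-d}\;\EE[1/x_j;\,t_j=\infty].
\]

Assume $\en<\infty$. Then almost surely every vertex has type $+$ or $-$, so $a=b=e^{-da}$. Moreover $Y=\EE[1/x_j;x_j>0]$ is finite. In the first equation of \eqref{eq:rec}, keep only those children that have exactly one child of type $+$. This gives
\[
Y\ge a+da\cdot de^{-da}\,Y=a+(da)^2Y .
\]
Hence $da<1$, and $d=(da)e^{da}<e$.
\end{proof}

\begin{lemma}\label{lem:test}
In the notation of Corollary \ref{cor:ridge}, $\|(1-\Pi)S\bar z\|^2\le6d(1-\tau)(\|\bar z\|+|m|)^2$.
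\end{lemma}

\begin{proof}
Consider the bipartite version of the CSBM, with $n$ nodes on each side and the same edge probabilities across. It has the same local limit $T$. On this graph, let $z$ minimize $|z-my|^2+\kappa|\Pi(y-Sz)|^2$. Then $z=R(my+\kappa B^\top y)\leadsto\bar z$. With $M_j=z_j/\sqrt{D_j}$, the objective reads
\[
\sum_j\big(\sqrt{D_j}M_j-my_j\big)^2+\kappa\sum_{i:\,s_i=1}\Big(y_i-D_i^{-1/2}\sum_{j\sim i}M_j\Big)^2 .
\]
It splits into two separate problems, one for the variables on each side.

Suppose we add an edge from $j$ to an unlabeled node. In the problem that contains $M_j$, only $D_j$ changes, and it grows by at most one. Minimizing over the other variables gives $M_j=(\sqrt{D_j}\,my_j+c_1)/(D_j+c_2)$, where $c_1$ and $c_2\ge0$ do not depend on $D_j$. So the new value of $|M_j|$ is at most the old value plus $|m|$.

By the Cauchy--Schwarz inequality, $(Sz)_i^2\le\sum_{j\sim i}M_j^2$. For large $n$, the conditional odds that a given edge is present are at most $3d/n$. Therefore
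\[
\EE\sum_{i:\,s_i=0}(Sz)_i^2\le\frac{3d}n\;\EE\sum_{i:\,s_i=0}\ \sum_j(|z_j|+|m|)^2 .
\]
Divide by $2n$ and apply Lemma \ref{lem:local} and bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:e}]
Part (i) follows from Lemma \ref{lem:energy} and Theorem \ref{thm:peak}. For (ii), note that $\rho\to\rho_1$ as $\tau\uparrow1$, so $\alpha-\rho$ stays bounded away from zero. From \eqref{eq:lower} and \eqref{eq:FQF},
\[
\risk(\alpha)\ge\frac{de^{-2d}}{(1+\mu)^2}\cdot\frac{\en}{\alpha-\rho}.
\]
If $d\ge e$, this diverges by Lemma \ref{lem:diverge}.

For the upper bound, we have $\|\bar z\|+|m|\le(1+2\mu)\sqrt\en$ and $\tr((1-\Pi)SR^2S)\le1-\tau$. By \eqref{eq:risk}, \eqref{eq:sigma} and Lemma \ref{lem:test},
\[
\risk(\alpha)\le2+12d(1+2\mu)^2\en+\frac{(1+\mu)^3\en}{\alpha-\rho}.
\]
If $d<e$, this stays bounded by Lemma \ref{lem:energy}.
\end{proof}

\begin{rem}
Suppose that $\rho_1<\alpha<1$ and that labels are revealed gradually. Formula \eqref{eq:shi} predicts an infinite error when the number of labels reaches the number of features. On the sparse graph, $\rho\le\rho_1$ for every $\tau$, because adding rows cannot lower the rank. So the error is finite at every labeled fraction $\tau<1$.
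\end{rem}

\section{Conclusion}

We have determined the test error of trained linear GNNs at constant average degree with proportionally many features. On the CSBM, the interpolation peak is set by the size of a maximum matching between labeled nodes and their neighbors. For one layer the error descends after the peak, and revealing almost all labels makes it diverge again exactly when $d\ge e$.

Some questions remain. Beyond the peak we remove the regularization after taking $n\to\infty$, and exchanging these limits would require control of the smallest non-zero singular values on finite graphs. For $H\ge2$ we locate the peak and reduce the second descent to the condition $\en<\infty$, but we do not verify that condition. Our proofs also use that the shift operator is bounded, so they do not cover the unnormalized adjacency matrix.

\begin{thebibliography}{99}\small
\bibitem{AAT} R.~Abou-Chacra, P.~W.~Anderson and D.~J.~Thouless. A selfconsistent theory of localization. \emph{J. Phys. C} 6, 1973.
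\bibitem{AL} D.~Aldous and R.~Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.} 12, 2007.
\bibitem{AZP} A.~Atanasov, J.~A.~Zavatone-Veth and C.~Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.
\bibitem{ASG} N.~Ayday, M.~Sabanayagam and D.~Ghoshdastidar. Different statistical perspectives for understanding generalisation in graph neural networks. arXiv:2605.25452, 2026.
\bibitem{Bar} A.~R.~Baranwal. The value of depth in message passing on sparse graphs: a Kesten--Stigum dichotomy. arXiv:2607.16676, 2026.
\bibitem{BFJ} A.~Baranwal, K.~Fountoulakis and A.~Jagannath. Optimality of message-passing architectures for sparse graphs. \emph{NeurIPS}, 2023.
\bibitem{BG} M.~Bauer and O.~Golinelli. Exactly solvable model with two conductor-insulator transitions driven by impurities. \emph{Phys. Rev. Lett.} 86, 2001.
\bibitem{BLS1} C.~Bordenave, M.~Lelarge and J.~Salez. The rank of diluted random graphs. \emph{Ann. Probab.} 39, 2011.
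\bibitem{BLS2} C.~Bordenave, M.~Lelarge and J.~Salez. Matchings on infinite graphs. \emph{Probab. Theory Related Fields} 157, 2013.
\bibitem{CS} S.~Coste and J.~Salez. Emergence of extended states at zero in the spectrum of sparse random graphs. \emph{Ann. Probab.} 49, 2021.
\bibitem{DSMM} Y.~Deshpande, S.~Sen, A.~Montanari and E.~Mossel. Contextual stochastic block models. \emph{NeurIPS}, 2018.
\bibitem{DZ1} O.~Duranthon and L.~Zdeborov\'a. Asymptotic generalization error of a single-layer graph convolutional network. arXiv:2402.03818, 2024.
\bibitem{DZ2} O.~Duranthon and L.~Zdeborov\'a. Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361, 2025.
\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset and R.~J.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 2022.
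\bibitem{vdH} R.~van der Hofstad. \emph{Random Graphs and Complex Networks, Volume 2}. Cambridge University Press, 2024.
\bibitem{KS} R.~M.~Karp and M.~Sipser. Maximum matchings in sparse random graphs. \emph{FOCS}, 1981.
\bibitem{KW} T.~N.~Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem{Kl} A.~Klein. Extended states in the Anderson model on the Bethe lattice. \emph{Adv. Math.} 133, 1998.
\bibitem{MeiM} S.~Mei and A.~Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.} 75, 2022.
\bibitem{MM} L.~Miolane and A.~Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.} 49, 2021.
\bibitem{MRSY} A.~Montanari, F.~Ruan, Y.~Sohn and J.~Yan. The generalization error of max-margin linear classifiers: benign overfitting and high dimensional asymptotics in the overparametrized regime. arXiv:1911.01544.
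\bibitem{PSS} D.~Patel, A.~Savostianov and M.~T.~Schaub. Convergence of gradient based training for linear graph neural networks. arXiv:2501.14440, 2025.
\bibitem{Shi} C.~Shi, L.~Pan, H.~Hu and I.~Dokmani\'c. Homophily modulates double descent generalization in graph convolution networks. \emph{Proc. Natl. Acad. Sci. USA} 121, 2024. arXiv:2212.13069.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{SGC} F.~Wu, A.~Souza, T.~Zhang, C.~Fifty, T.~Yu and K.~Weinberger. Simplifying graph convolutional networks. \emph{ICML}, 2019.
\end{thebibliography}

\end{document}
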